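# An h-Principle for Integrated Task and Motion Planning in Tame Reversible Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task and motion plan moves inside orbits, such as those determined by a grasp or a placement, and switches orbits at transition states. Prior work obtains asymptotically optimal (AO) plans by growing an unbounded tree of orbits. It leaves open what the homotopy classes of plans are, and whether transition sequences can be smoothed. This paper treats both questions for reversible domains with finitely many compact tame modes, for example semialgebraic or subanalytic ones. A mode may contain a continuum of orbits, and no clearance, cone condition or controllability is assumed. The main result is that the space of tame plans has the weak homotopy type of the space of all continuous paths in the reachable set. If every reachable state can be reached with $M$ segments, then homotopic plans are related by deformations of at most $2M$ consecutive segments at a time, and this bound is sharp for $M\ge 2$. Given a sampler that covers small perturbations of a plan and a bound on the number of transitions, a procedure that smooths a single plan is AO for all queries exactly when the reachable set is simply connected.

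## 1 Motivation

Integrated task and motion planning (TAMP) chooses a sequence of discrete actions together with the motions that carry them out. Consider a gripper that must move objects A and B. One solution moves A first, another moves B first, and a third parks A in a buffer on the way. Planners normally treat these as unrelated candidates: discrete search chooses an action sequence, and continuous methods work within it [12, 20].

Sampling-based AO planners follow this division. Vega-Brown and Roy [21] proved asymptotic optimality under piecewise-analytic constraints. Shome, Nakhimovich and Bekris [18] showed that the usual connection radius suffices, even at non-smooth transitions that satisfy a cone condition. Duong et al. [8] extended that analysis to several robots. These guarantees rest on exploring transition sequences indefinitely. Shome et al. close by asking whether transition sequences admit the smoothing operations of motion planning, and by calling for a description of homotopy in the multi-modal space.

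The closest earlier results depend on local controllability. The reduction property of manipulation planning [1, 22] converts certain paths in contact into sequences of transit and transfer motions. For bracket-generating control systems on a manifold, Sarychev [17], Ge [10], and Boarotto and Lerario [4] showed that admissible paths have the weak homotopy type of all paths. A statement of this kind is called an *h-principle*. TAMP domains do not satisfy its hypotheses. An object that is far from the gripper cannot be moved by any short maneuver, and contact makes the state space singular.

This paper shows that the h-principle holds nevertheless, once the ambient space is replaced by the *reachable set*. A continuous path in that set may slide all the objects at once while the robot stands elsewhere. Even so, such paths capture the homotopy theory of feasible plans exactly. For compact, tame, reversible domains the contributions are the following.

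- Two plans can be deformed into each other through feasible plans if and only if they are homotopic as ordinary paths in the reachable set. The corresponding statement holds for families with any number of parameters.
- Inside the set reachable with $M$ segments, windows of $2M$ segments suffice. The cost and the number of segments along a deformation can be kept within a constant factor of the larger of their initial values and the lengths in the ordinary homotopy.
- Under a sampling assumption, smoothing one plan converges to the optimum of its homotopy class. In an idealized tabletop rearrangement domain there is only one class.

## 2 Integrated Task and Motion Planning

This section fixes the model, using the vocabulary of [12, 18, 21], and outlines the smoothing algorithm.

**C-space abstraction:** A configuration $q\in\mathbb R^d$ records the robot and all movable objects. Fix an o-minimal structure on the real field [6]. Examples are the semialgebraic sets and the globally subanalytic sets, which cover compact piecewise-analytic constraints. A set is *tame* if it is definable in this structure. A map is *tame* if it is definable and continuous.

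**Modes:** A domain has finitely many modes. A mode $\mathcal M$ consists of a compact tame set $\mathbb C^{\mathcal M}\subset\mathbb R^d$ of valid configurations and a tame map $h_{\mathcal M}$ from this set to a Euclidean space. The map lists the quantities that the mode holds fixed, such as a grasp and the poses of the other objects. The sets may be singular and of any dimension.

**Orbits and transitions:** An *orbit* is a connected component of a fiber of some $h_{\mathcal M}$. Any configuration common to two orbits is a *transition*. Every motion within an orbit is allowed, so the model is *reversible*.

**Plans:** A *plan* is a tame path $\Pi:[0,1]\to\mathbb R^d$ that can be cut into finitely many *segments*, each contained in an orbit. Write $m(\Pi)\geq1$ for the least number of segments and $\mathbf C(\Pi)$ for the cost, which is Euclidean length. The *size* of $\Pi$ is $m(\Pi)+\mathbf C(\Pi)$. Concatenation is written $\alpha*\beta$, and $\bar\alpha$ is the reverse of $\alpha$.

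**Reachable set:** Fix a start $q_s$ that lies in some mode. Let $R_M$ be the set of endpoints of plans from $q_s$ with at most $M$ segments, and let $R=\bigcup_M R_M$. Homotopies of individual paths keep their endpoints fixed. Two paths are *homotopic in $R$* if they are homotopic in some $R_M$. Accordingly, $R$ is *simply connected* if every loop in any $R_M$ contracts in some $R_{M'}$. These are the usual notions when $R=R_M$, but that equality is not assumed.

### 2.1 Deformations of Plans

**Definition 1 (Family and Deformation).** A *family of plans* over a compact tame set $P$ is a tame map $F:P\times[0,1]\to\mathbb R^d$ whose paths $F(y,\cdot)$ are plans with a uniformly bounded number of segments. A *deformation* is a family over an interval whose plans all have the same endpoints.

Segments may appear and vanish during a deformation, but every intermediate plan is exactly feasible.

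Two simple deformations are used throughout. First, if $\varphi$ is a tame nondecreasing surjection of $[0,1]$, then interpolating linearly from $\varphi$ to the identity deforms $\Pi\circ\varphi$ into $\Pi$ without changing $m$ or $\mathbf C$. Such reparametrizations are left implicit. Second, a *whisker* $\beta*\bar\beta$ can be grown from a constant plan, or shrunk to one, by truncating $\beta$.

**Definition 2 (Window Move).** A *$w$-move* in a set $X$ replaces a sub-plan by another one, joined to it by a deformation through plans in $X$ with at most $w$ segments.

### 2.2 Algorithmic Outline: Smoothing a Single Plan

Fix a goal $q_g$ and, as in [18], a bound $M_{\max}$ on the number of segments of a reported solution. Let $c^*$ be the infimum of the costs of such solutions. An algorithm is *AO* if its reported cost converges to $c^*$ almost surely.

Let $\rho$ denote the Fréchet distance between paths, that is, the infimum of their uniform distance over reparametrizations. Algorithm 1 starts from a solution $\Pi_0$ with $m(\Pi_0)\le M_{\max}$ and $\mathbf C(\Pi_0)\le c$. It takes steps smaller than $\delta$, and may temporarily exceed both bounds by a slack $K$. It stores no tree of orbits.

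**Algorithm 1:** SMOOTH$(\Pi_0,M_{\max},c,K,\delta)$

1. Set $\Pi\leftarrow\Pi_0$ and $\Pi_{\rm best}\leftarrow\Pi_0$.
2. Repeat $n$ times:
   - Draw a plan $\Pi'\leftarrow\mathtt{perturb}(\Pi)$ from $q_s$ to $q_g$.
   - If $\rho(\Pi,\Pi')<\delta$, $m(\Pi')\le M_{\max}+K$ and $\mathbf C(\Pi')<c+K$, set $\Pi\leftarrow\Pi'$.
   - If $m(\Pi)\le M_{\max}$ and $\mathbf C(\Pi)<\mathbf C(\Pi_{\rm best})$, set $\Pi_{\rm best}\leftarrow\Pi$.
3. Return $\Pi_{\rm best}$.

## 3 Summary of previous results

**The fibration argument.** For bracket-generating systems, nearby points can be joined by short maneuvers that depend continuously on the points. It follows that the map sending a trajectory to its endpoint is a fibration, and the h-principle is a consequence [4, 17].

This argument is unavailable here. Consider a mode with $\mathbb C^{\mathcal M}=[-1,0]^2\cup[0,1]^2$ and $h(x,y)=x$. Add a second mode whose two orbits are the rails $[-1,0]\times\{-1\}$ and $[0,1]\times\{1\}$, and let $q_s=(-1,-1)$. Both squares are reachable. A plan to $(x,0)$ with $x<0$ has a final portion that starts at $y=-1$ and stays in $y\le0$. For $x>0$, it has a final portion that starts at $y=1$ and stays in $y\ge0$. Both properties pass to uniform limits, and no path has both. So plans cannot be chosen continuously along the path $x\mapsto(x,0)$, and the endpoint map is not a fibration.

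**Tools.** The proofs use the following known facts.

**(F1)** Definable choice and the monotonicity, triangulation and trivialization theorems hold [6]. In a bounded definable family of paths, each coordinate has a uniformly bounded number of intervals of monotonicity. In particular, the plans of a family have bounded size.

**(F2)** A continuous map between compact tame sets that is tame on a closed tame subset is homotopic, relative to that subset, to a tame map. This follows from triangulation and simplicial approximation; see [2].

**(F3)** A compact tame set $X$, being triangulable, admits a retraction $r$ from a neighborhood. Hence there is $\delta_0(X)>0$ such that paths in $X$ with the same endpoints and $\rho<\delta_0(X)$ are homotopic. Paths in $X$ of bounded length form a totally bounded set for $\rho$, by the Arzelà–Ascoli theorem. So loops at a given point with length at most $c$ fall into finitely many homotopy classes.

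**(F4)** The uniform limits of sequences from a definable family of functions form a definable family ([7]; see [23, Cor. 2.9]). A separable definable metric space is definably homeomorphic to a definable set with its Euclidean topology (Walsberg [23, Thm. 7.1]). Consequently, if a definable family of paths has compact closure in the uniform metric, that closure is $\{s_z:z\in Z\}$ for a compact tame set $Z$ and a tame map $(z,t)\mapsto s_z(t)$.

**(F5)** Let $p:A'\to A$ be a tame surjection of compact tame sets, with $A$ connected and all fibers $k$-connected. Then $A'$ is connected and $p$ induces isomorphisms on $\pi_i$ for $i\le k$. This is Smale's theorem [19], whose local hypotheses hold by triangulation.

## 4 New arguments on the topology of plans

Fix $M\ge1$ and put $X=R_M$. A plan *in $X$* has its image in $X$ but may have any number of segments. Every family of plans from $q_s$ lies in some $R_M$, so working in $X$ loses no generality.

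**Summary of Arguments:** Lemma 1 replaces the missing continuous choice of plans by a compact multivalued choice. Theorem 1 uses it to classify plans, and Theorem 2 shows that the window length in this classification is optimal. Theorem 3 is the full h-principle. Theorems 4 and 5 bound the size of the intermediate plans.

**Lemma 1 (Reference Plans).** *The set $X$ is compact and tame. There is a family $(s_z)_{z\in Z}$ of plans from $q_s$, each with at most $M$ segments, such that $f(z)=s_z(1)$ maps $Z$ onto $X$ and some $s_{z_0}$ is constant. Every tame path $\alpha$ in $X$ has a piecewise lift: a partition $0=t_0<\dots<t_N=1$ and tame maps $z_i:[t_{i-1},t_i]\to Z$ with $f(z_i(t))=\alpha(t)$.*

*Proof.* Trivialize each $h_{\mathcal M}$ and triangulate its finitely many model fibers. This gives a definable, possibly discontinuous, rule that joins any two points of an orbit by a tame path in that orbit. Hence $X$ is definable. Definable choice gives a definable family of plans $\gamma_x$ from $q_s$ to $x\in X$, each with at most $M$ segments. Take $\gamma_{q_s}$ to be constant.

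Let $v_x(t)$ be the sum of the total variations of the coordinates of $\gamma_x$ on $[0,t]$. By (F1) it is definable and bounded by a constant $V$. Using $(t+v_x(t))/(1+v_x(1))$ as the new parameter makes every $\gamma_x$ Lipschitz with constant $1+V$. The family then has compact closure, and (F4) parametrizes this closure as $(s_z)_{z\in Z}$.

Each $s_z$ is a uniform limit of plans with at most $M$ segments. Along a subsequence, the modes of the segments are constant and the cut times converge. Each limiting piece is connected, lies in the closed set $\mathbb C^{\mathcal M}$ of its mode, and has $h_{\mathcal M}$ constant. It therefore lies in an orbit. Thus $m(s_z)\le M$, every $s_z$ lies in $X$, and $X=f(Z)$ is compact.

For the last claim, choose $z(t)\in f^{-1}(\alpha(t))$ definably. This function is piecewise continuous, and it has one-sided limits in the compact set $Z$. ∎

Let $Z_2=\{(z,z'):f(z)=f(z')\}$. This is a compact tame set, and it parametrizes the family of loops
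$$\ell(z,z')=s_z*\bar s_{z'} .$$

**Theorem 1 (Classification by Window Moves).** *Every path in $X$ is homotopic in $X$ to a plan. Two plans in $X$ from $q_s$ to the same point are homotopic in $X$ if and only if they are related by finitely many $2M$-moves in $X$.*

*Proof.* By (F2), a given path $\alpha$ may be taken to be tame. Choose a piecewise lift. The family $s_{z_i(t)}$ shows that $\alpha|_{[t_{i-1},t_i]}$ is homotopic to the plan $\bar s_{z_i(t_{i-1})}*s_{z_i(t_i)}$. This proves the first claim.

Moves are homotopies, so it remains to show that homotopic plans are related by moves. The idea is to build a covering space of $X$ that records plans up to moves.

*Step 1: a cocycle.* Write $\approx$ for the equivalence generated by $2M$-moves in $X$ and reparametrizations. It respects concatenation and reversal. Any whisker can be removed by 1-moves, working back from its tip. Hence the classes $[\beta]$ of plans in $X$ from $q_s$ to $q_s$ form a group $\Gamma$.

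Put $g(z,z')=[\ell(z,z')]$. Removing a whisker gives
$$g(z,z')\,g(z',z'')=g(z,z'')\qquad\text{whenever } f(z)=f(z')=f(z'').\tag{1}$$
The set $Z_2$ has finitely many components, each connected by tame paths. Moving along such a path is a $2M$-move. So $g$ is locally constant.

*Step 2: a covering.* By (1), the rule $(a,z)\sim(a\,g(z,z'),z')$, for $(z,z')\in Z_2$, is an equivalence relation on $\Gamma\times Z$. Let $\tilde X$ be the set of its classes $\langle a,z\rangle$, projected to $X$ by $f$.

Fix $x\in X$ and $z_*\in f^{-1}(x)$. The function $\psi(z)=g(z,z_*)$ is locally constant on the compact fiber $f^{-1}(x)$. It therefore extends to a locally constant function on an open neighborhood $U$ of that fiber. The set
$$E=\{(z,z')\in Z_2:\ z,z'\in U,\ \ \psi(z)=g(z,z')\,\psi(z')\}$$
is open in $Z_2$, and by (1) it contains all pairs over $x$. The image in $X$ of the compact set $Z_2\setminus E$ thus misses $x$. Let $V$ be the complement of that image. All pairs over $V$ lie in $E$, so
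$$\langle a,z\rangle\mapsto(a\,\psi(z),f(z))$$
is a well-defined bijection from the part of $\tilde X$ over $V$ onto $\Gamma\times V$.

Two such charts differ by the factor $\psi(z)^{-1}\psi'(z)$. This factor depends only on $f(z)$ and is locally constant in $z$. Since $f$ is a closed surjection, it is also locally constant in $f(z)$. With $\Gamma$ discrete, the charts make $\tilde X\to X$ a covering, and each map $z\mapsto\langle a,z\rangle$ is continuous.

*Step 3: lifting plans.* For a plan $\Pi$ in $X$ from $q_s$, define
$$\tilde\Pi(t)=\big\langle[\Pi|_{[0,t]}*\bar s_z],\,z\big\rangle,\qquad z\in f^{-1}(\Pi(t)).$$
This does not depend on the choice of $z$. Refine a piecewise lift of $\Pi$ so that each $\Pi|_{[t_{i-1},t_i]}$ lies in one orbit. On this interval,
$$t\mapsto \Pi|_{[t_{i-1},t]}*\bar s_{z_i(t)}$$
is a deformation with at most $M+1\le2M$ segments. Hence $\tilde\Pi(t)=\langle a_i,z_i(t)\rangle$ there, for a constant $a_i$. So $\tilde\Pi$ is the continuous lift of $\Pi$ that starts at $\langle1,z_0\rangle$.

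If $\Pi$ and $\Pi'$ are homotopic in $X$, their lifts have the same endpoint. This says that $\Pi*\bar s_z\approx\Pi'*\bar s_z$. Appending $s_z$ and removing whiskers gives $\Pi\approx\Pi'$. ∎

**Note:** The window length does not depend on the two plans, the dimension, or the shapes involved. It is analogous to Gromov's presentation of a fundamental group by loops of length at most twice the diameter [11]. Step 2 is the classical construction of a covering from a cocycle.

**Theorem 2 (The Window Length Is Sharp).** *For every $M\ge2$ there is a semialgebraic domain with $R=R_M$ in which two homotopic plans are not related by $(2M-1)$-moves.*

*Proof.* Take the disc of radius $M$, with polar coordinates $(u,\theta)$, and identify antipodal boundary points. Embed the resulting projective plane semialgebraically, and let $q_s$ be the center. The unit disc, called the *cap*, is a mode with one orbit.

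Cover the circle of angles by three closed arcs of length $2\pi/3$. For each arc and each $j=1,\dots,M-1$, the sector $j\le u\le j+1$ over that arc is a mode whose orbits are its radial segments. Then $R_M$ is the whole surface. The $2M-2$ radial orbits at angles $\theta$ and $\theta+\pi$ form an arc with both ends on the cap, called a *bridge*. Distinct bridges are disjoint.

For a plan $\beta$, let $I(\beta)$ be the sum of $\cos\theta\cdot\Delta u$ over its radial segments. This is independent of the segmentation and additive under concatenation. It is continuous along deformations, by the subsequence argument in Lemma 1. A stretch within one bridge contributes an amount that depends only on its two endpoints, and this amount is zero if they coincide.

Suppose $\beta$ has given endpoints $x,y$ and at most $2M-1$ segments. It cannot cross a bridge that contains neither $x$ nor $y$, since that takes $2M-2$ radial segments together with a cap segment before and after. Visits to such bridges therefore contribute zero. On the remaining bridges, each maximal stretch runs between points of a fixed finite set, consisting of $x$, $y$ and the ends of those bridges. Hence $I(\beta)$ has only finitely many possible values. By continuity, $(2M-1)$-moves preserve $I$.

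The loop that crosses the bridge $\theta=0$ twice in the same direction has $|I|=4(M-1)$. The fundamental group has order two, so this loop is homotopic to the constant plan, which has $I=0$. ∎

The next proof uses joins [15], applied fiberwise as in [9], to create local choices of plans. It then patches these choices in the manner of Dold [5].

**Theorem 3 (h-Principle for Plans).** *Let $G\subset X$ be closed and tame. Let $D$ be a closed ball of dimension $k\ge0$, with boundary $S$. Let $F:D\times[0,1]\to X$ be continuous, with $F(y,0)=q_s$ and $F(y,1)\in G$, and suppose its restriction over $S$ is a family of plans. Then $F$ is homotopic to a family of plans, through maps into $X$ that satisfy the same endpoint conditions and agree with $F$ over $S$.*

In other words, including the plans in $X$ from $q_s$ to $G$ among all such continuous paths induces a bijection on components and isomorphisms on all homotopy groups. On the side of plans, these are computed with the families of Definition 1. Letting $M$ grow gives the same statement for $R$.

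*Proof.* Put
$$Y=D\times[0,1],\qquad Y_0=(D\times\{0\})\cup(S\times[0,1]),\qquad Y_1=D\times\{1\}.$$
All three sets are contractible. One may assume that $F$ is tame. To arrange this, apply (F2) to $F|_{Y_1}:Y_1\to G$ relative to $S\times\{1\}$, extend the homotopy over $Y$ keeping $Y_0$ fixed, and apply (F2) again relative to $Y_0\cup Y_1$.

Call a homotopy of $F$ *admissible* if it is tame, stays in $X$, respects the endpoint conditions, and restricts over $S$ to a family of plans. It suffices to find an admissible homotopy from $F$ to a family of plans. Indeed, the side and top of its parameter cylinder then form a $k$-ball carrying a family of plans. This family agrees with $F$ over $S$, and the cylinder gives a homotopy to $F$ relative to $S$.

*Step 1: a space with local choices of plans.* Let $J$ be the set of tuples
$$(b,\ \lambda_1,\dots,\lambda_{k+2},\ \lambda_1z_1,\dots,\lambda_{k+2}z_{k+2}),$$
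where $b\in Y$, $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $z_i\in f^{-1}(F(b))$. It is compact and tame. Each fiber of the projection $p:J\to Y$ is a join of $k+2$ nonempty compact polyhedra, and so is $k$-connected [15]. By (F5), the sets $J$, $p^{-1}(Y_0)$ and $p^{-1}(Y_1)$ are $k$-connected.

The open sets $U_i=\{\lambda_i>0\}$ cover $J$. On $U_i$, the point $z_i$ is a tame function of $\xi\in J$. Thus $\sigma_i(\xi)=s_{z_i(\xi)}$ is a plan from $q_s$ to $F(p(\xi))$ that varies continuously with $\xi\in U_i$.

*Step 2: lifting the cylinder up to homotopy.* Choose $j:S\to p^{-1}(S\times\{1\})$ such that $p(j(y))=(\kappa(y),1)$, with $\kappa:S\to S$ homotopic to the identity. For $k\ge2$ this is possible by (F5) over the sphere $S\times\{1\}$. For $k\le1$ it is immediate.

By the connectivity just proved, $j$ extends to a map $D\to p^{-1}(Y_0)$ and to a map $D\to p^{-1}(Y_1)$, and the two extensions are homotopic in $J$ relative to $S$. Using (F2) at each stage gives a tame map $H:D\times[0,1]\to J$ with
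$$pH(y,0)\in Y_0,\qquad pH(y,1)\in Y_1,\qquad H(y,t)=j(y)\ \text{ for } y\in S.$$
Write $pH(y,t)=(a(y,t),u(y,t))$ and $x_y(t)=F(pH(y,t))$. For $y\in S$, the path $x_y$ is constant.

*Step 3: rerouting $F$ along the paths $x_y$.* The map $a(\cdot,0):(D,S)\to(D,S)$ restricts to $\kappa$. Since $D$ is convex, it is tamely homotopic to the identity as a map of pairs. So $F$ is admissibly homotopic to $y\mapsto F(a(y,0),\cdot)$. Up to reparametrization, this is the member $t=0$ of the homotopy
$$F_t(y)=F(a(y,0),\cdot)\big|_{[0,u(y,0)]}\ *\ x_y\big|_{[0,t]}\ *\ F(a(y,t),\cdot)\big|_{[u(y,t),1]} .$$
For $y\in S$, the path $F_t(y)$ is a reparametrization of the plan $F(\kappa(y),\cdot)$, so this homotopy is admissible.

At $t=1$ the last factor is constant. The first factor is a plan, because $pH(y,0)\in Y_0$ makes it either constant or an initial portion of one of the given plans. Only the factor $x_y$ remains to be replaced.

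*Step 4: replacing $x_y$ by a plan.* By the Lebesgue number lemma, there are an integer $N$ and a finite tame open cover $\{V_l\}$ of $D$ such that
$$H\big(V_l\times[\tfrac{n-1}N,\tfrac nN]\big)\subset U_{i(n,l)}\qquad(1\le n\le N).$$
Choose a tame partition of unity $\phi_l$, and tame functions $\chi_l:D\to[0,1]$ with compact support in $V_l$, such that $\chi_l=1$ on the support of $\phi_l$. For each $y$, the intervals $[\tau^-,\tau^+]$ given by
$$\tau^-=\frac{n-1+\sum_{l'<l}\phi_{l'}(y)}{N},\qquad \tau^+=\tau^-+\frac{\phi_l(y)}N$$
subdivide $[0,1]$, in lexicographic order of $(n,l)$.

Fix $(n,l)$, and let $\theta\in[\tau^-,\tau^+]$. For $y\in V_l$, let $e(y,\theta)$ be the restriction of $\sigma_{i(n,l)}(H(y,\theta))$ to $[1-\chi_l(y),1]$. For $y\notin V_l$, let it be the constant plan at $x_y(\theta)$. These plans form a family, and $e(y,\theta)$ ends at $x_y(\theta)$.

The starting point of $e(y,\theta)$ does not depend on $\theta$. If $\chi_l(y)=1$, it is $q_s$. Otherwise $\phi_l(y)=0$, and $\theta$ has only one possible value. Therefore
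$$\overline{e(y,\tau^-)}\ *\ e(y,\theta)\ *\ x_y\big|_{[\theta,\tau^+]}\tag{2}$$
is a path from $x_y(\tau^-)$ to $x_y(\tau^+)$. At $\theta=\tau^-$, it arises from $x_y|_{[\tau^-,\tau^+]}$ by growing a whisker. At $\theta=\tau^+$, it is a plan with at most $2M$ segments.

For all $(n,l)$, grow these whiskers and then slide $\theta$ linearly from $\tau^-$ to $\tau^+$. This turns the paths $x_y$ into a family of plans. Over $S$ only whiskers and constants occur, so the homotopy is admissible. ∎

**Implication:** Suppose $X$ is simply connected, and let $G$ be a sublevel set in $X$ of a tame function that measures the error of the final state. By the case $k=1$, two plans in $X$ ending in $G$ are connected through such plans exactly when their endpoints lie in one component of $G$. The task constraints create no additional components of these sublevel sets.

The next proof adapts a sweeping argument used by Nabutovsky and Rotman [16] for Riemannian loop spaces.

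**Theorem 4 (Additive Overhead).** *For every $c$ there is a constant $K_X(c)$ with the following property. Let $\Pi,\Pi'$ be plans in $X$ from $q_s$, of cost at most $c$, that are homotopic in $X$. Then they are joined by a deformation in $X$ whose plans satisfy*
$$\mathbf C\le\max\{\mathbf C(\Pi),\mathbf C(\Pi')\}+K_X(c),\qquad m\le\max\{m(\Pi),m(\Pi')\}+K_X(c).$$
*If $\pi_1(X)$ is finite, the constant can be taken independent of $c$.*

*Proof.* Let $B_0$ bound the sizes of the reference plans. Pick one loop $\ell_j$ from each component of $Z_2$. Let $\Sigma\subset\pi_1(X,q_s)$ be the set of classes that contain a loop of length at most $c+B_0$. It is finite by (F3). If the whole group is finite, let $\Sigma$ be the whole group instead.

By Theorem 1, each $a\in\Sigma$ contains a plan $\omega_a$; take $\omega_1$ to be constant. Whenever $\omega_a*\ell_j$ is homotopic to some $\omega_{a'}$, Theorem 1 also gives a deformation between them. Fix one such deformation in each case. There are finitely many choices, so all plans involved have size at most some $B_1$.

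Take a piecewise lift of $\Pi$. For $t\in[t_{i-1},t_i]$, the homotopy class $a_i$ of $\Pi|_{[0,t]}*\bar s_{z_i(t)}$ is constant and belongs to $\Sigma$. On this interval use the deformation
$$t\mapsto\omega_{a_i}*s_{z_i(t)}*\Pi|_{[t,1]} .$$
At time $t_i$ the lift jumps from some $z$ to some $z'$. Handle the jump in three steps:

1. Grow the whisker $\bar s_{z'}*s_{z'}$, which changes the prefix to $\omega_{a_i}*\ell(z,z')*s_{z'}$.
2. Move $(z,z')$ within its component of $Z_2$, deforming $\ell(z,z')$ into some $\ell_j$.
3. Apply the fixed deformation from $\omega_{a_i}*\ell_j$ to $\omega_{a_{i+1}}$.

Begin with such a jump from $z_0$. Finish with a jump to a point $z_g$ over the endpoint, using the same $z_g$ for $\Pi$ and $\Pi'$. The final plan $\omega_a*s_{z_g}$ depends only on the homotopy class of $\Pi$, so $\Pi'$ deforms to the same plan. Every intermediate plan is a final portion of $\Pi$ or $\Pi'$, preceded by a plan of size at most $K_X(c)=B_1+3B_0$. ∎

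**Theorem 5 (Comparison with Unconstrained Homotopies).** *There is a constant $A$, depending only on the domain, $q_s$ and $M$, with the following property. If two plans in $X$ have size at most $L$ and are homotopic in $X$ through paths of length at most $L$, then they are joined by a deformation through plans of size at most $AL$.*

*Proof.* Three uniform bounds are needed.

(a) There are $\delta>0$ and $b\ge1$ such that, for $x,x'\in X$ with $|x-x'|<\delta$, the retracted segment $r([x,x'])$ is homotopic to a path of length at most $b$. For small $\delta$, it lies in a closed star of a fixed triangulation of $X$. Each star has a tame contraction, whose tracks have bounded length by (F1).

(b) There is $B\ge2$ such that every path $\alpha$ in $X$ of length at most $b$ is homotopic to a plan of size at most $B$. Choose $z,z'$ over the endpoints of $\alpha$. By (F3), the loop $s_z*\alpha*\bar s_{z'}$ lies in one of finitely many classes. Use $\bar s_z*\omega*s_{z'}$, where $\omega$ is a fixed plan in that class.

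(c) There is $B'$ such that plans of size at most $2B$ that are homotopic in $X$ are joined by a deformation of size at most $B'$. Grow a whisker $\bar s_z*s_z$ at their starting point, apply Theorem 4 to the part after $\bar s_z$, and shrink the whisker.

A *model* of a path is obtained by cutting it into pieces of length at most 1 and replacing each piece by a homotopic plan of size at most $B$. A plan of size at most $L$ is a model of itself with at most $L$ pieces. Two models of one path, with $n$ and $n'$ pieces, are joined by repeated use of (c): insert the missing cut points one at a time, and then exchange corresponding pieces. At most $n+n'$ pieces are ever present.

From the given homotopy, select a finite sequence of paths in which consecutive paths $\alpha,\alpha'$ are at uniform distance less than $\delta$. Cut such a pair at common times into at most $2L+1$ pieces, each of length at most 1. At each cut time $t$, use (a) and (b) to choose a *rung*: a plan of size at most $B$ homotopic to $r([\alpha'(t),\alpha(t)])$. Take the first and last rungs to be constant.

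Retracting the straight-line homotopy fills each square between consecutive rungs. By (c), a rung followed by the next piece of the model of $\alpha$ can be deformed into the corresponding piece of the model of $\alpha'$ followed by the next rung. Doing so in order converts one model into the other. Throughout the construction, the size is at most $(4L+4)B+B'$. Since $L\ge1$, take $A=8B+B'$. ∎

## 5 Model for Smoothing

The preceding section shows which deformations exist. This section uses them to determine the limit of Algorithm 1.

### 5.1 Asymptotic Optimality

The following assumption plays the role that the transition sampler plays in [18].

**Assumption 1 (Perturbation Sampler).** For all $\eta,B>0$ there is $p>0$ with the following property. Let $\Pi,\Pi'$ be plans from $q_s$ to $q_g$ of size at most $B$, with $\rho(\Pi,\Pi')<\delta$. Then, with probability at least $p$ given the past, $\mathtt{perturb}(\Pi)$ returns a plan $\Pi''$ with
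$$\rho(\Pi'',\Pi')<\eta,\qquad m(\Pi'')\le m(\Pi'),\qquad \mathbf C(\Pi'')\le\mathbf C(\Pi')+\eta .$$

Such a sampler exists for every feasible query, although this says nothing about its efficiency. By total boundedness, the solutions of size at most $n$ split into finitely many groups in which $m$ is constant and both distances and cost differences are below $1/n$. Choose a representative of each group for each $n$, and give every representative positive probability.

**Theorem 6 (Asymptotic Optimality by Smoothing).** *Suppose Assumption 1 holds. For every $M_{\max}$ and $c$ there are $K$ and $\delta_0>0$ such that the following holds for every goal, every solution $\Pi_0$ within these two bounds, and every $\delta\in(0,\delta_0]$. The cost reported by SMOOTH converges almost surely to*
$$c_0=\inf\{\mathbf C(\Pi):\ m(\Pi)\le M_{\max},\ \Pi\text{ is homotopic to }\Pi_0\text{ in }R\}.$$
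*For each $\epsilon>0$, the probability that it exceeds $c_0+\epsilon$ decays exponentially in the number of iterations. With these parameters, SMOOTH is AO for all bounds, goals and initial plans if and only if $R$ is simply connected.*

*Proof.* Loops at $q_s$ in $R_{M_{\max}}$ of length at most $2c$ form finitely many classes. Choose $M\ge M_{\max}$ so that each of these classes that is trivial in $R$ is already trivial in $X=R_M$. Take an integer $K>K_X(c)$, and let $\delta_0=\delta_0(R_{M_{\max}+K})$.

Every accepted plan lies in $R_{M_{\max}+K}$, so by (F3) it is homotopic to its predecessor. The reported cost is therefore at least $c_0$.

Choose $\Pi^+$ in the set defining $c_0$, with cost at most $\min\{c,c_0+\epsilon/2\}$. Call a sequence of solutions a *chain* if all of them have $m\le M_{\max}+K$ and $\mathbf C<c+K$, and consecutive ones are at distance less than $\delta$. By the choice of $M$, the plans $\Pi_0$ and $\Pi^+$ are homotopic in $X$. Discretizing the deformation of Theorem 4 gives a chain between them.

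Let $\mathcal P$ be the set of plans joined to $\Pi_0$ by a chain. The algorithm stays in $\mathcal P$. Chains can be reversed, so every member of $\mathcal P$ has a chain to $\Pi^+$. Choose a finite $\delta/2$-net in $\mathcal P$, and one such chain from each net point. Let $N$ bound the number of plans in these chains. Choose $0<\eta\le\min\{\delta/4,\epsilon/2\}$ so that all their steps are below $\delta-2\eta$ and all their costs are below $c+K-\eta$.

From any current plan, aim first at a nearest net point and then at the successive plans of its chain. By Assumption 1, each proposal approximates its target as specified there with probability at least a fixed $p>0$. The choice of $\eta$ ensures that it is then accepted. So, with probability at least $p^N$, the next $N$ iterations produce a plan with at most $M_{\max}$ segments and cost at most $c_0+\epsilon$. After $n$ iterations,
$$\Pr\big(\mathbf C(\Pi_{\rm best})>c_0+\epsilon\big)\le(1-p^N)^{\lfloor n/N\rfloor}.$$
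The reported cost is nonincreasing, so it converges almost surely to $c_0$.

If $R$ is simply connected, then $c_0=c^*$. Otherwise, Theorem 1 gives a plan $\Pi_0$ from $q_s$ to $q_g=q_s$ that does not contract in $R$. For this query $c^*=0$, whereas $c_0>0$, because sufficiently short loops in $R_{M_{\max}}$ contract by (F3). ∎

### 5.2 Tabletop Rearrangement

Consider $n$ labeled balls of unit diameter. Their centers $o_1,\dots,o_n$ lie in $Q=[0,L]^2\times[0,1]$, at mutual distances of at least 1. A ball *rests* when its height is zero. The gripper is idealized as a point $o_0\in Q$ that causes no collisions.

In the transit mode $T$, all balls rest and are held fixed. In the transfer mode $H_i$, one has $o_0=o_i$, while the other balls rest and are held fixed. Let $q_s\in T$.

**Proposition 1 (Rearrangement Has a Single Class).** *If $L\ge4n$, then $R=R_{4n+2}=T\cup H_1\cup\dots\cup H_n$, and this set is simply connected.*

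*Proof.* A held ball can be raised vertically and moved freely at height 1. Given two resting arrangements, choose $n$ buffer positions at distance at least 1 from each other and from all positions in both arrangements. A greedy choice succeeds because $3\pi n<L^2$. Moving every ball to its buffer and then to its target takes $4n$ segments. One more transit and one more transfer reach any state of any mode.

Let $A_n$ be the space of resting arrangements. The table is wider than $n$ diameters, so the inclusion of $A_n$ into the space of $n$ distinct planar points is a homotopy equivalence [3]. Hence $A_n$ is connected and $\pi_1(A_n)$ is the pure braid group $P_n$. The same holds with $n-1$ in place of $n$.

The sets $H_i$ are pairwise disjoint. The intersection $T\cap H_i$ is a copy of $A_n$, and its inclusion into $T=A_n\times Q$ is a homotopy equivalence. Raising ball $i$ deformation retracts $H_i$ onto $A_{n-1}\times[0,L]^2$. So the inclusion $T\cap H_i\subset H_i$ induces the surjection $P_n\to P_{n-1}$ that forgets strand $i$.

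By van Kampen's theorem, $\pi_1(R)$ is the quotient of $P_n$ by the kernels of all these maps. The standard generator that links strands $i$ and $j$ lies in the kernel for $i$. The quotient is therefore trivial. ∎

**Implication:** In this domain, any two plans for the same rearrangement can be deformed into each other, whatever object orders and buffers they use. The overhead in Theorem 4 is independent of the two plans. Under Assumption 1, SMOOTH is AO from every initial solution.

## 6 Discussion

In a compact, tame, reversible domain, the action sequence of a plan carries no homotopy information beyond the path that the plan traces in the reachable set. Reversibility takes over the role of local controllability: a maneuver need not be short, because it can first be introduced as a whisker. Tameness takes over the role of smoothness, by supplying a compact family of reference plans. For optimization, this means that discrete search need only provide one plan from each of the finitely many homotopy classes that meet given cost and segment bounds.

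The results have limits. They do not cover irreversible actions such as pushing. The deformations may increase cost temporarily, so they give no guarantee for purely greedy shortcutting. Apart from the window length $2M$, the constants depend on the domain and are not explicit, and Theorem 6 is not an efficiency claim. Useful next steps are to bound the overhead in terms of the number of objects, and to design practical samplers that propose the whiskers used in the proofs.

## References

1. R. Alami, J.-P. Laumond, T. Siméon. Two manipulation planning algorithms. WAFR, 1994.
2. E. Baro, M. Otero. On o-minimal homotopy groups. *Q. J. Math.* 61, 2010.
3. Y. Baryshnikov, P. Bubenik, M. Kahle. Min-type Morse theory for configuration spaces of hard spheres. *Int. Math. Res. Not.*, 2014.
4. F. Boarotto, A. Lerario. Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry. arXiv:1502.07452.
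5. A. Dold. Partitions of unity in the theory of fibrations. *Ann. of Math.* 78, 1963.
6. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
7. L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Lisbon 2003*, 2005.
8. T. T. N. Duong, C. T. S. Yiu, R. Shome, Y. Sung. Asymptotically optimal multi-robot task and motion planning. arXiv:2609.18813.
9. A. Gabrielov, N. Vorobjov, T. Zell. Betti numbers of semialgebraic and sub-Pfaffian sets. *J. London Math. Soc.* 69, 2004.
10. Z. Ge. Horizontal path spaces and Carnot–Carathéodory metrics. *Pacific J. Math.* 161, 1993.
11. M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.
12. K. Hauser, V. Ng-Thow-Hing. Randomized multi-modal motion planning for a humanoid robot manipulation task. *Int. J. Robot. Res.* 30, 2011.
13. S. Karaman, E. Frazzoli. Sampling-based algorithms for optimal motion planning. *Int. J. Robot. Res.* 30, 2011. (Background on asymptotic optimality.)
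14. J.-M. Lion, P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.* 10, 2004. (Background for (F4).)
15. J. Milnor. Construction of universal bundles, II. *Ann. of Math.* 63, 1956.
16. A. Nabutovsky, R. Rotman. Length of geodesics and quantitative Morse theory on loop spaces. *Geom. Funct. Anal.* 23, 2013.
17. A. V. Sarychev. On homotopy properties of the space of trajectories of a completely nonholonomic differential system. *Soviet Math. Dokl.* 42, 1991.
18. R. Shome, D. Nakhimovich, K. E. Bekris. Pushing the boundaries of asymptotic optimality in integrated task and motion planning. WAFR, 2020. arXiv:1903.01006.
19. S. Smale. A Vietoris mapping theorem for homotopy. *Proc. Amer. Math. Soc.* 8, 1957.
20. M. Toussaint. Logic-geometric programming: an optimization-based approach to combined task and motion planning. IJCAI, 2015.
21. W. Vega-Brown, N. Roy. Asymptotically optimal planning under piecewise-analytic constraints. WAFR, 2016.
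22. M. Vendittelli, J.-P. Laumond, B. Mishra. Decidability in robot manipulation planning. arXiv:1811.03581.
23. E. Walsberg. On the topology of metric spaces definable in o-minimal expansions of fields. arXiv:1510.07291.
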